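\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{A Note on the Residual Covariance and the Plug-in Threshold in Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof that, in an approximate factor model with $p$ variables and $n$ i.i.d.\ observations, the principal components residuals satisfy
$$
\max_{j,l\leq p}\Big|\frac1n\sum_{i=1}^n\widehat u_{ji}\widehat u_{li}-\frac1n\sum_{i=1}^nu_{ji}u_{li}\Big|=O_P\Big(\frac1p+\frac{\log p}{n}\Big),
$$
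and that a plug-in threshold therefore attains the minimax rate for the idiosyncratic covariance when $n=o(p^2\log p)$ and $\log p=o(n^{1/3})$. Both results were stated by \cite{liao}. The proof treats the residuals as a cross-sectional projection of the data, so the estimated factors never have to be analyzed. Its tools are the inequalities of Weyl and Bernstein. Three of the original conditions are not needed.
\end{abstract}

\section{Introduction}

The idiosyncratic covariance of a large factor model is usually estimated by thresholding the sample covariance of the residuals. The difficult part of the theory is to show that the residuals can stand in for the true errors. This note gives an elementary way to do so. The model is
$$
y_{ji}=\lambda_j'f_i+u_{ji},\qquad j\leq p,\quad i\leq n,
$$
with unobserved loadings $\lambda_j$ and factors $f_i$ in $\mathbb R^K$, where $K$ is fixed and known. The target is the covariance $\Sigma_u=(\sigma_{jl})$ of $u_i=(u_{1i},\dots,u_{pi})'$.

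The estimator of \cite{POET} starts from the principal components (PC) residuals $\widehat u_{ji}=y_{ji}-\widehat\lambda_j'\widehat f_i$ and the matrix $\widehat S_u$ with entries $\widehat s_{jl}=\frac1n\sum_i\widehat u_{ji}\widehat u_{li}$. It is $\widehat\Sigma_u=(\widehat\sigma_{jl})$, where
$$
\widehat\sigma_{jj}=\widehat s_{jj},\qquad
\widehat\sigma_{jl}=\operatorname{sgn}(\widehat s_{jl})(|\widehat s_{jl}|-\mu_{jl})_+\quad(j\neq l).
$$
Building on \cite{CL} and \cite{BCCH}, \cite{liao} proposed the threshold
\begin{equation}\label{mu}
\mu_{jl}=\frac{c_0}{\sqrt n}\,\Phi^{-1}\Big(1-\frac{\alpha}{2p^2}\Big)\Big(\frac1n\sum_{i=1}^n\widehat u_{ji}^2\widehat u_{li}^2\Big)^{1/2},
\end{equation}
where $c_0>1$ and $\alpha\in(0,1)$ are fixed and $\Phi$ is the standard normal distribution function. With $S_u=\frac1n\sum_iu_iu_i'$, this threshold has to dominate both the empirical process $S_u-\Sigma_u$ and the effect $\widehat S_u-S_u$ of estimating the residuals. Liao's main result bounds the latter entrywise by $O_P(1/p+\log p/n)$, and deduces the rate of $\widehat\Sigma_u$. These statements are Proposition \ref{main} and Corollary \ref{rate} below, and they carry the same numbers in his paper.

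\cite{liao} omits the proofs. His outline expands $\widehat\lambda_j$ and $\widehat f_i$, bounds the sample covariance between $u_{ji}$ and the error in $\widehat f_i$ uniformly in $j$, and invokes moderate deviations for self-normalized sums. For a single $j$, that covariance was bounded by \cite{bai03}, and more simply by \citet[Lemma 4]{BN20}. The closest uniform result we know is Theorem 1 of \cite{KM}. It gives a rate of the same form for autoregressive errors, under different conditions, by combining expansions of the estimated factors and loadings into a representation of each $\widehat u_{ji}-u_{ji}$.

We avoid these expansions. The residual vector is $(I-\Pi)y_i$, where $\Pi$ projects onto the leading $K$ sample eigenvectors. Let $\omega^2=1/p+\log p/n$, and let $\Lambda$ be the loading matrix. A crude argument shows that the scaled eigenvectors lie within $O_P(\omega)$ of the column space of $\Lambda$, entry by entry. This is already enough, because in $\widehat S_u-S_u$ that error is always multiplied by another quantity of order $\omega$. The only term that needs its own bound of order $\omega^2$ is $S_u\Lambda/p$, which is an average of i.i.d.\ matrices. We need no $n\times n$ matrix, no eigenvector perturbation theorem and no moderate deviation theory.

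Several ingredients are borrowed. The projection form of $\widehat S_u$ is in \cite{POET}. Reading a rotation matrix off the eigenvector equation is the device of \cite{BN02} and \cite{bai03}; for its use on the loadings side see, e.g., \cite{ZBC}. Measuring the perturbation by row sums to obtain entrywise bounds follows \cite{FWZ}. The final thresholding step is that of \cite{BL} and \cite{RLZ}. What this note adds is the short route from these ingredients to the result.

We write $\|A\|$ for the spectral norm, $\|A\|_{\max}=\max_{j,l}|A_{jl}|$ and $\|A\|_\infty=\max_j\sum_l|A_{jl}|$. \emph{For a matrix, $A=O_P(r)$ always means $\|A\|_{\max}=O_P(r)$.} Products are bounded by the rule
\begin{equation}\label{rule}
\|AB\|_{\max}\leq\|A\|_\infty\|B\|_{\max}\leq d\,\|A\|_{\max}\|B\|_{\max}
\qquad\text{if $A$ has $d$ columns.}
\end{equation}
For symmetric $A$ we also have $\|A\|\leq\|A\|_\infty$. Finally, $E_nX_i=\frac1n\sum_{i=1}^nX_i$, and
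$$
\tau=\sqrt{\frac{\log p}{n}},\qquad \omega=\sqrt{\frac1p+\tau^2}.
$$
Limits are taken as $n\to\infty$ with $p=p_n\geq2$. Constants do not depend on $(n,p)$.

\section{Identification and Regularity Conditions}

Stack the model as $Y=\Lambda F'+U$, where $Y$ and $U$ are $p\times n$, $\Lambda$ is $p\times K$ and $F$ is $n\times K$. Put $S_y=YY'/n$, $S_f=F'F/n$, $G=UF/n$ and $\Sigma_f=Ef_if_i'$. Then
\begin{equation}\label{Sy}
S_y=\Lambda S_f\Lambda'+\Lambda G'+G\Lambda'+S_u.
\end{equation}
The following conditions hold throughout, for some $c,C>0$.

\begin{assum}\label{a1}
(i) The pairs $(f_i,u_i)$ are i.i.d., and each of their coordinates $z$ is sub-Gaussian: $Ez^{2k}\leq C^kk!$ for all integers $k\geq1$.\\
(ii) $E(u_i|f_i)=0$.\\
(iii) $\max_j\|\lambda_j\|\leq C$.\\
(iv) The eigenvalues of $\Lambda'\Lambda/p$ and of $\Sigma_f$ are at least $c$.
\end{assum}

\begin{assum}\label{a2}
(i) $\|\Sigma_u\|_\infty\leq C$.\quad (ii) $E\|\Lambda'u_i/\sqrt p\|^4\leq C$.
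\end{assum}

All of these are assumed by \cite{liao}, who imposes the condition on $\Sigma_f$ in his Section 2. Parts (i) and (iii) of his Assumption 3.2 are dropped. Sub-Gaussianity is required only of the coordinates, not of the whole vector, and the leading eigenvalues need not be distinct. The conditions identify the factor part of
\begin{equation}\label{ESy}
ES_y=\Lambda\Sigma_f\Lambda'+\Sigma_u,
\end{equation}
since the first term has $K$ eigenvalues of size at least $c^2p$ while the second is bounded.

Let $D$ be the diagonal matrix of the $K$ largest eigenvalues of $S_y/p$, and let the columns of $V$ be corresponding eigenvectors, scaled so that $V'V/p=I_K$. Define the projections
$$
\Pi=VV'/p,\qquad M=I_p-\Pi.
$$
However the factors are normalized, the PC fit $\widehat\Lambda\widehat F'$ is the rank-$K$ truncated singular value decomposition of $Y$, namely $\Pi Y$. Thus the residual matrix is $MY$, and
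\begin{equation}\label{proj}
\widehat S_u=MS_yM,\qquad MV=0,\qquad S_yV/p=VD.
\end{equation}

\section{Rate of Convergence}

\subsection{Empirical process}

No estimated quantity appears in this subsection. We use Bernstein's inequality in the following form \citep[Theorem 2.10]{BLM}. If $X_1,\dots,X_n$ are i.i.d.\ and $E|X_i|^k\leq\frac12k!\,vb^{k-2}$ for all integers $k\geq2$, then for every $x>0$,
\begin{equation}\label{bern}
P\Big(|E_nX_i-EX_i|>\sqrt{2vx/n}+bx/n\Big)\leq2e^{-x}.
\end{equation}
Taking $x$ to be a large multiple of $\log p$, a union bound gives
\begin{equation}\label{union}
E_nX_i-EX_i=O_P(\sqrt v\,\tau+b\tau^2)
\end{equation}
uniformly over any $O(p^2)$ such averages with common $(v,b)$.

\begin{lem}\label{moments}
(i) Each of $S_y-ES_y$, $S_u-\Sigma_u$, $S_f-\Sigma_f$ and $G$ is $O_P(\tau+\tau^2)$.\\
(ii) If $\omega\to0$, then $S_u\Lambda/p=O_P(\omega^2)$.
\end{lem}

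\begin{proof}
(i) The loadings are bounded, so $y_{ji}$ also obeys the moment bound in Assumption \ref{a1}(i) once $C$ is enlarged. By Cauchy--Schwarz, a product $X_i$ of two coordinates of $(y_i,f_i,u_i)$ has $E|X_i|^k\leq C^kk!$. Apply \eqref{union} with constant $v$ and $b$, noting that $EG=0$.

(ii) Let $g_i$ be one of the $K$ coordinates of $\Lambda'u_i/p$. We must bound $E_nu_{ji}g_i$ uniformly in $j$. Assumption \ref{a2} gives $\max_j|Eu_{ji}g_i|\leq\|\Sigma_u\Lambda/p\|_{\max}=O(1/p)$ and $Eg_i^4\leq C/p^2$. Let $h_i=g_i1\{|g_i|\leq1\}$. For $k\geq2$,
$$
E|u_{ji}h_i|^k\leq E|u_{ji}|^kg_i^2\leq(C^{k+1}k!)^{1/2}/p.
$$
So \eqref{union} applies with $v=O(1/p)$ and $b=O(1)$, and
$$
\max_j|E_nu_{ji}h_i-Eu_{ji}h_i|=O_P(\tau/\sqrt p+\tau^2)=O_P(\omega^2).
$$
Since $|g_i-h_i|\leq g_i^2$, Cauchy--Schwarz, part (i) and Markov's inequality give
$$
\max_j|E_nu_{ji}(g_i-h_i)|\leq(\|S_u\|_{\max}\,E_ng_i^4)^{1/2}=O_P(1/p).
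$$
In the same way, $\max_j|Eu_{ji}(g_i-h_i)|=O(1/p)$. Adding the four bounds proves (ii).
\end{proof}

The next lemma is needed only for the threshold \eqref{mu}. Let $\theta_{jl}=Eu_{ji}^2u_{li}^2$, which is at most $2C^2$.

\begin{lem}\label{student}
Suppose $p\to\infty$, $\log p=o(n^{1/3})$ and $\min_{j,l}\theta_{jl}\geq c$.\\
(i) For any fixed $a>1$, with probability tending to one, $|E_nu_{ji}u_{li}-\sigma_{jl}|\leq2a\tau\sqrt{\theta_{jl}}$ for all $j,l$.\\
(ii) $\max_{j,l}|E_nu_{ji}^2u_{li}^2-\theta_{jl}|=o_P(1)$.
\end{lem}

\begin{proof}
(i) The variable $u_{ji}u_{li}$ meets Bernstein's condition with $v=\theta_{jl}$ and $b=\max(C,2C^3/c)$. Take $x=2a\log p$ in \eqref{bern}. Outside an event of probability at most $2p^{2-2a}\to0$, each deviation is at most $2\sqrt a\,\tau\sqrt{\theta_{jl}}+2ab\tau^2$. This suffices because $\sqrt a<a$, $\theta_{jl}\geq c$ and $\tau\to0$.

(ii) Let $T=(4C\log(np))^2$. Since $E\exp(u_{ji}^2/(2C))\leq2$, we have $P(\max_{j,i}u_{ji}^4>T)\leq2/(np)$. We may therefore replace $u_{ji}^2u_{li}^2$ by $\min(u_{ji}^2u_{li}^2,T)$, which moves the mean by at most $Eu_{ji}^4u_{li}^4/T=O(1/T)$. Now \eqref{union}, with $v=O(1)$ and $b=T$, bounds the deviations by $O_P(\tau+T\tau^2)=o_P(1)$.
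\end{proof}

\subsection{Estimating residuals}

The main result places no restriction on the relative size of $n$ and $p$.

\begin{prop}\label{main}
Under Assumptions \ref{a1} and \ref{a2},
$$
\|\widehat S_u-S_u\|_{\max}=O_P\Big(\frac1p+\frac{\log p}{n}\Big).
$$
\end{prop}

\begin{proof}
Both $\widehat S_u$ and $S_y-\widehat S_u=VDV'$ are positive semidefinite, so $\|\widehat S_u\|_{\max}\leq\|S_y\|_{\max}$. Lemma \ref{moments}(i) then gives $\widehat S_u-S_u=O_P(1+\tau^2)$, which is the claim if $\omega$ stays away from zero. Passing to subsequences, we may thus assume $\omega\to0$.

Substituting \eqref{Sy} into $\widehat S_u=MS_yM$ gives the identity
\begin{equation}\label{identity}
\begin{split}
\widehat S_u-S_u={}&(M\Lambda)S_f(M\Lambda)'+(M\Lambda)(MG)'+(MG)(M\Lambda)'\\
&-(S_u\Pi)'-M(S_u\Pi).
\end{split}
\end{equation}
Here $S_f=O_P(1)$ and $G=O_P(\omega)$. By \eqref{rule}, all five terms are $O_P(\omega^2)$ once we show
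$$
\|M\|_\infty=O_P(1),\qquad M\Lambda=O_P(\omega),\qquad S_u\Pi=O_P(\omega^2).
$$

\emph{Step 1: $\|M\|_\infty=O_P(1)$.} Let $R=(S_y-\Lambda\Sigma_f\Lambda')/p$. By \eqref{ESy} and Lemma \ref{moments}(i), both $pR$ and $S_u$ equal $\Sigma_u+O_P(\omega)$. As $\|\Sigma_u\|_\infty\leq C$,
\begin{equation}\label{rows}
\|R\|_\infty=O_P(\omega),\qquad\|S_u/p\|_\infty=O_P(\omega).
\end{equation}
By Weyl's inequality the diagonal entries of $D$ are at least $c^2-\|R\|=c^2-o_P(1)$, so $D^{-1}=O_P(1)$. Also $\|V'/p\|_\infty\leq1$ by Cauchy--Schwarz. Hence
$$
V'=D^{-1}(V'/p)S_y=O_P(1).
$$
It follows that $\Pi=O_P(1/p)$, and so $\|M\|_\infty=O_P(1)$.

\emph{Step 2: $M\Lambda=O_P(\omega)$.} The eigenvector equation in \eqref{proj} reads
\begin{equation}\label{V}
V=\Lambda H+Z,\qquad H=\Sigma_f\frac{\Lambda'V}{p}D^{-1}=O_P(1),\qquad Z=RVD^{-1}=O_P(\omega).
\end{equation}
Multiplying by $V'/p$ gives $(V'\Lambda/p)H=I_K-V'Z/p=I_K+o_P(1)$. So the $K\times K$ matrix $H$ is invertible with probability tending to one, and $H^{-1}=(I_K+o_P(1))V'\Lambda/p=O_P(1)$. Since $MV=0$,
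$$
M\Lambda=-MZH^{-1}=O_P(\omega).
$$

\emph{Step 3: $S_u\Pi=O_P(\omega^2)$.} By \eqref{V},
$$
S_u\Pi=\big[(S_u\Lambda/p)H+(S_u/p)Z\big]V'.
$$
The first term in the bracket is $O_P(\omega^2)$ by Lemma \ref{moments}(ii). The entries of the second are at most $\|S_u/p\|_\infty\|Z\|_{\max}=O_P(\omega^2)$ in absolute value, by \eqref{rows}. The bracket has $K$ columns and $V'=O_P(1)$, so the proof is complete.
\end{proof}

For $q\in[0,1)$, measure the sparsity of $\Sigma_u$ by $m_p=\max_j\sum_l|\sigma_{jl}|^q$, with $0^0=0$. \cite{liao} states the rate of $\widehat\Sigma_u$ under the additional condition
\begin{equation}\label{fourth}
\max_{j,l}|E_n(\widehat u_{ji}^2\widehat u_{li}^2-u_{ji}^2u_{li}^2)|=o_P(1).
\end{equation}
We prove the result in that form, and then show in Remark \ref{redundant} that \eqref{fourth} holds automatically.

\begin{cor}\label{rate}
Suppose that Assumptions \ref{a1} and \ref{a2} and condition \eqref{fourth} hold, that $\min_{j,l}\theta_{jl}\geq c$, and that $n=o(p^2\log p)$ and $\log p=o(n^{1/3})$. Then the threshold \eqref{mu} yields
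$$
\|\widehat\Sigma_u-\Sigma_u\|=O_P\Big(m_p\Big(\frac{\log p}{n}\Big)^{(1-q)/2}\Big).
$$
\end{cor}

\begin{proof}
The growth conditions give $p\to\infty$, $\tau\to0$ and $\omega^2=o(\tau)$. Recall that $\Phi^{-1}(1-t)\sim\sqrt{2\log(1/t)}$ as $t\to0$. Together with Lemma \ref{student}(ii) and \eqref{fourth}, this shows that
$$
\mu_{jl}=(2c_0+o_P(1))\,\tau\sqrt{\theta_{jl}}\qquad\text{uniformly in }j,l.
$$
Apply Lemma \ref{student}(i) with $1<a<c_0$, and note that $\|\widehat S_u-S_u\|_{\max}=o_P(\tau)$ by Proposition \ref{main}. For some constant $C_1$, with probability tending to one,
\begin{equation}\label{cover}
|\widehat s_{jl}-\sigma_{jl}|\leq\mu_{jl}\leq C_1\tau\qquad\text{for all }j,l.
\end{equation}

Work on this event. For $j\neq l$, $\widehat\sigma_{jl}$ is the point of $[\widehat s_{jl}-\mu_{jl},\widehat s_{jl}+\mu_{jl}]$ nearest to zero. The interval contains $\sigma_{jl}$, so $\widehat\sigma_{jl}$ lies between $0$ and $\sigma_{jl}$, and
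$$
|\widehat\sigma_{jl}-\sigma_{jl}|\leq\min(|\sigma_{jl}|,2C_1\tau)\leq|\sigma_{jl}|^q(2C_1\tau)^{1-q}.
$$
For large $n$ the same bound holds when $j=l$, by \eqref{cover}, because $c^2\leq\theta_{jj}^2\leq\sigma_{jj}Eu_{ji}^6$ keeps $\sigma_{jj}$ away from zero. Summing over $l$,
$$
\|\widehat\Sigma_u-\Sigma_u\|\leq\|\widehat\Sigma_u-\Sigma_u\|_\infty\leq m_p(2C_1\tau)^{1-q},
$$
as required.
\end{proof}

This is the rate that \cite{CZ} showed to be minimax, under their conditions on $(n,p,m_p)$, when the $u_i$ are observed. Note also that \eqref{cover} has probability tending to one, rather than the $1-\alpha-o(1)$ stated by \cite{liao}. This is what justifies an $O_P$ conclusion with $\alpha$ fixed.

\begin{rem}\label{redundant}
Condition \eqref{fourth} follows from the other hypotheses of the corollary. By \eqref{V},
$$
\widehat u_i-u_i=M\Lambda f_i-\Pi u_i=(M\Lambda)f_i-V(H'\Lambda'u_i+Z'u_i)/p.
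$$
Hence $|\widehat u_{ji}-u_{ji}|\leq O_P(\omega)\,w_i$, with one $O_P(\omega)$ factor for all $(j,i)$, where
$$
w_i=\|f_i\|+\|\Lambda'u_i/\sqrt p\|+\frac1p\sum_{l=1}^p|u_{li}|,\qquad Ew_i^4=O(1).
$$
Thus $\max_jE_n(\widehat u_{ji}-u_{ji})^4=O_P(\omega^4)$, while $\max_jE_nu_{ji}^4=O_P(1)$ by Lemma \ref{student}(ii). Write $\widehat u=u+(\widehat u-u)$ in \eqref{fourth} and expand. Each remaining term is a product of four factors, at least one of which is an entry of $\widehat u-u$. By H\"older's inequality its average is $O_P(\omega)$, uniformly in $j,l$.
\end{rem}

\section{Conclusion}

We have proved the bound $O_P(1/p+\log p/n)$ of \cite{liao} on the effect of estimating the residuals, together with the resulting rate for the plug-in threshold. The identity \eqref{identity} reduces the problem to a first-order bound on the sample eigenvectors and a bound on the i.i.d.\ average $S_u\Lambda/p$. Bernstein's inequality handles that average and also calibrates the threshold. The argument dispenses with two of the original cross-sectional conditions and with the condition on the fourth moments of the residuals.

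\begin{thebibliography}{99}

\bibitem[Bai(2003)]{bai03}
Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} \textbf{71} 135--171.

\bibitem[Bai and Ng(2002)]{BN02}
Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} \textbf{70} 191--221.

\bibitem[Bai and Ng(2020)]{BN20}
Bai, J. and Ng, S. (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

\bibitem[Belloni et al.(2012)]{BCCH}
Belloni, A., Chen, D., Chernozhukov, V. and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. \emph{Econometrica} \textbf{80} 2369--2429.

\bibitem[Bickel and Levina(2008)]{BL}
Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Annals of Statistics} \textbf{36} 2577--2604.

\bibitem[Boucheron et al.(2013)]{BLM}
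Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\bibitem[Cai and Liu(2011)]{CL}
Cai, T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. \emph{Journal of the American Statistical Association} \textbf{106} 672--684.

\bibitem[Cai and Zhou(2012)]{CZ}
Cai, T. and Zhou, H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. \emph{Annals of Statistics} \textbf{40} 2389--2420.

\bibitem[Fan et al.(2013)]{POET}
Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{Journal of the Royal Statistical Society, Series B} \textbf{75} 603--680.

\bibitem[Fan et al.(2016)]{FWZ}
Fan, J., Wang, W. and Zhong, Y. (2016). An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation. arXiv:1603.03516.

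\bibitem[Krampe and Margaritella(2021)]{KM}
Krampe, J. and Margaritella, L. (2021). Factor models with sparse VAR idiosyncratic components. arXiv:2112.07149.

\bibitem[Liao(2016)]{liao}
Liao, Y. (2016). A note on choosing the threshold for large covariance estimations in factor models. arXiv:1608.08318.

\bibitem[Rothman et al.(2009)]{RLZ}
Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. \emph{Journal of the American Statistical Association} \textbf{104} 177--186.

\bibitem[Zhang et al.(2026)]{ZBC}
Zhang, Y., Barigozzi, M. and Cho, H. (2026). Simultaneous inference for high-dimensional factor models. arXiv:2612.33966.

\end{thebibliography}

\end{document}
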